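# WIDTH FOR BITS: ROUNDING-AWARE FEATURE-LEARNING LIMITS FOR LOW-PRECISION TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Precision floors for training without master weights have been proved on problems where every weight must be individually accurate. We determine what weight rounding does to wide networks, where no weight has to be. The answer rests on one principle: *a wide layer sees only the mean response of its storage rule.* Consider a deep network of width $n$, trained by Adam in the maximal-update parametrization (μP). Stochastic rounding (SR) of its hidden matrices has exactly the full-precision infinite-width limit at every fixed precision, down to one bit per weight. Round-to-nearest (RN) from a Gaussian initialization has that limit if and only if the mantissa length satisfies $M-\frac12\log_2 n\to\infty$. Below this threshold μP freezes the hidden matrices, and the only step-size scale with a nontrivial limit is $2^{-M/2}n^{-3/4}$, in place of $n^{-1}$. At that scale the network follows a different optimizer, which we compute. For $1\ll4^M\ll n$ each update is replaced by essentially its signed square, and for fixed $M$ the response also saturates. The limits are taken at a fixed number of steps. We complement them with finite-width theorems over long horizons, including a problem on which width removes the floor of sign descent under SR while no width removes it under RN.

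## 1 INTRODUCTION

Dropping the high-precision master copy of the weights saves memory, at the price of rounding every update onto a coarse grid. *Freeze or Dither* (Anonymous, 2027) quantifies this price on separable quadratics. It proves error floors, shows that $T$ steps require $\Theta(\log T)$ mantissa bits, and finds that SR does not lower the floor of sign descent. It also identifies a "binade wall" past which RN weights cannot grow.

The reason to care about these floors is that models are getting larger, and a separable quadratic has no notion of width. In μP (Yang & Hu, 2021; Yang & Littwin, 2023), a hidden matrix has entries of order $n^{-1/2}$ and receives updates of order $n^{-1}$. At any fixed precision, almost every update of a wide network is therefore far smaller than the grid spacing. On the other hand, the network depends on its $n^2$ entries only through large sums. This raises three questions. (i) Does the floor survive as the width grows? (ii) Does the μP rule for scaling step sizes survive rounding? (iii) When most updates are lost, which optimizer is the network running?

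**This paper.** We answer these questions through the *response* of a storage rule: $n$ times the expected displacement of a randomly initialized entry under a given sequence of updates. We prove that a wide network with rounded weights behaves like an exact network whose optimizer is composed with this response (Theorem 6.1). Table 1 lists the outcomes.

**(1) Under SR, width replaces precision (Sections 4 and 6).** The accumulated rounding error has spectral norm $2^{-M/2}n^{-1/4+o(1)}$ at bounded total step size, however many steps are taken (Theorem 4.1). The infinite-width limit is that of exact training, even for one-bit weights (Corollary 6.2).

**(2) Under RN, width costs precision and changes the step-size exponent (Sections 5 and 6).** Matching exact training takes $\frac12\log_2n+\omega(1)$ mantissa bits (Corollary 6.4). The unique step-size scale with a nontrivial limit is

$$s_n^\star=\max\{n^{-1},\;2^{-M/2}n^{-3/4}\}\tag{1}$$

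(Theorem 6.3). At fixed $M$, steps of smaller order leave the hidden matrices frozen in spectral norm forever (Theorem 5.1).

**(3) RN changes the optimizer (Sections 6 and 7).** Below the threshold, the response to an update is quadratic in its size. On a logistic problem this makes SGD converge to about half the correct logit (Proposition 7.1). Initializing half the weights at zero restores the μP exponent (Proposition 7.2).

**(4) Only RN keeps a floor (Section 5).** On a wide linear layer, sign descent with SR has error $O(T^{-1/2})$ for all $T\le n^2$. With RN and a constant step, its error is $\Omega(4^{-M})$ at every width (Theorem 5.3).

Table 1: **Infinite-width limits of rounded training.** The initialization is Gaussian unless stated otherwise.

| Storage | Step-size scale | Limiting optimizer |
|---|---|---|
| SR, any $M$ | $n^{-1}$ | the original one |
| RN, $4^M\gg n$ | $n^{-1}$ | the original one |
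| RN, $4^M\asymp n$ | $n^{-1}$ | small updates are attenuated |
| RN, $1\ll4^M\ll n$ | $2^{-M/2}n^{-3/4}$ | updates are squared, keeping their sign |
| RN, $M$ fixed | $n^{-3/4}$ | squared, with bounded total displacement |
| RN, $M$ fixed, half the weights zero | $n^{-1}$ | updates are summed in $M$-bit arithmetic |

## 2 RELATED WORK

**Convergence under quantization.** Li et al. (2017), Ozkara et al. (2025) and Tang et al. (2026) bound the error of training with rounded weights. The closest work is Anonymous (2027), whose absorption lemma and binade wall we reuse in Lemma 3.1. Our results do not contradict its lower bounds, which concern the distance to a prescribed parameter value. Wang & Mahoney (2026) derive scaling laws in width and precision for a linear model whose *features* are rounded. The preprint arXiv:2612.34793 studies SR in the arithmetic of large networks. Empirically, lost updates in bf16 are well documented (Zamirai et al., 2020), and Shiromani (2026) observes that at small step sizes only small weights move. We compute the collective effect of those small weights.

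**Wide networks and random matrices.** Yang & Hu (2021) classify infinite-width limits in exact arithmetic, and Yang & Littwin (2023) treat entrywise optimizers such as Adam. Their updates depend on an entry only through its gradient history. A rounded update also depends, discontinuously, on the stored value, so those theorems do not apply directly. We use the master theorem of Golikov & Yang (2022) as an ingredient. Unit-scaled μP (Blake et al., 2024) addresses the *range* of low-precision formats, whereas our effects come from the mantissa and survive any rescaling. Measuring feature learning in spectral norm follows Yang et al. (2023). The observation that independent quantization noise is spectrally small next to low-rank signal is due to Achlioptas & McSherry (2007).

## 3 SETUP

**Floating-point storage.** Let $M\ge1$ and $q=2^{-M}$. The grid $\mathbb F_M$ consists of $0$ and the numbers $\pm2^e(1+kq)$ with $e\in\mathbb Z$ and $0\le k<2^M$. RN returns the nearest grid point, with ties to even. SR chooses between the two neighbors without bias, by comparing the fractional position with an independent uniform variable.

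**Lemma 3.1 (basic facts).** *Let $w\in\mathbb F_M$ and $\delta\ne0$.*

*(a) RN, and SR for each value of its uniform variable, are nondecreasing, commute with multiplication by powers of two, and have relative error at most $q$.*

*(b) $|\mathrm{RN}(w+\delta)-w|$ is either zero or in $[|\delta|/2,\,2|\delta|]$. It is zero if $|w|>2^{M+2}|\delta|$ and nonzero if $|w|\le2^M|\delta|$.*

*(c) $\mathbb E|\mathrm{SR}(w+\delta)-w|=|\delta|$ and $\operatorname{Var}\mathrm{SR}(w+\delta)\le q|w+\delta||\delta|$.*

*(d) Under RN with updates of modulus at most $\eta$, put $\omega=2^{M+2}\eta$. Then $|w_t-w_0|\le3\omega\,\mathbf 1\{|w_0|\le\omega\}$ for all $t$.*

**Quantized-storage training.** Widths $n$ are powers of four. A hidden matrix starts at $W_0=\mathrm{RN}(G/\sqrt n)$, where $G$ is an $n\times n$ standard Gaussian matrix, and evolves entrywise by

$$W_{t+1}=Q(W_t+\eta_tU_t),\qquad|U_{t,ij}|\le1,\qquad Q\in\{\mathrm{RN},\mathrm{SR}\}.\tag{2}$$

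The bound on $U_t$ holds for signSGD, Lion and entrywise-clipped SGD. After division by a constant it holds for Adam with $\beta_1^2<\beta_2$. Gradients, optimizer states and the $O(n)$ remaining parameters are exact.

We write $\eta_t=s_n\alpha_t$ with $\alpha_t>0$, so that μP is $s_n=1/n$. The spectral norm is $\|\cdot\|$, and $\|x\|_n=\|x\|_2/\sqrt n$. Random limits are in probability.

**The response.** For $\delta=(\delta_0,\dots,\delta_{t-1})$, feed one randomly initialized entry the updates $s_n\delta_0,\dots,s_n\delta_{t-1}$, and set

$$D_n(\delta)=w_t-w_0,\qquad\Psi_n(\delta)=n\,\mathbb E D_n(\delta).$$

Given a function $\Psi$, the *response run* trains the same network on the same data in exact arithmetic, with hidden matrices

$$W'_t=W_0+\tfrac1n\Psi(\alpha_0U'_0,\dots,\alpha_{t-1}U'_{t-1}).\tag{3}$$

Here $\Psi$ acts entrywise, and $U'_k$ is the direction the optimizer computes in that run. Exact training is the case $\Psi(\delta)=\sum_k\delta_k$.

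**Training programs.** As in the Tensor Programs literature, we describe a whole run by a finite list of instructions that does not depend on $n$. It starts from independent hidden matrices and standard Gaussian vectors in $\mathbb R^n$. Let $\mathbf x_i$ collect the $i$-th entries of the vectors computed so far, and let $c$ collect the scalars. There are four instructions.

1. Multiply a vector by a current hidden matrix or its transpose.
2. Form the vector $(F(\mathbf x_i;c))_i$, where $F$ is continuous and grows at most linearly in $\mathbf x_i$, locally uniformly in $c$.
3. Form the scalar $\frac1n\langle x,y\rangle$.
4. Update the hidden matrices by (2), each with $U_{t,ij}=\chi_t(\mathbf x_i,\mathbf x_j;c)$ for a continuous $\chi_t$ with $|\chi_t|\le1$.

The rescaled gradient of a hidden matrix is a finite sum of outer products of backward and forward vectors. Adam with $\epsilon>0$ on this gradient therefore has the form of instruction 4. Programs cover MLPs, residual networks and μP transformers with fixed depth, head count, sequence length, batch size and number of steps, provided the activation has a bounded continuous derivative.

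## 4 STOCHASTIC ROUNDING: WIDTH REPLACES PRECISION

Let $E_t=W_t-W_0-\sum_{k<t}\eta_kU_k$ be the accumulated rounding error, and let $\tau=n\sum_{t<T}\eta_t$.

**Theorem 4.1 (spectral error of SR).** *Let $Q=\mathrm{SR}$, let the steps be deterministic with $\tau\le\sqrt n$, and let $U_t$ depend arbitrarily on the past. For every $\varepsilon>0$ and $n\ge n_0(\varepsilon)$, with probability at least $1-1/n$,*

$$\max_{t\le T}\|E_t\|\le n^\varepsilon\big(\sqrt{q\tau}\,n^{-1/4}+qn^{-1/2}\big).$$

*Conversely, if $|U_{t,ij}|=1$, $\eta_t\le q/(8\sqrt n)$ and $\tau\le\sqrt n/20$, then $\mathbb E\|E_T\|^2\ge q\tau/(40\sqrt n)$.*

Quadrupling the width is thus worth one mantissa bit. The number of steps does not appear, and this carries over to the network when its training dynamics are Lipschitz.

Consider the MLP $h^1=V\xi$, $h^{\ell+1}=W^\ell\phi(h^\ell)$, $f=\frac1n\langle a,\phi(h^L)\rangle$, with bounded inputs $\xi$ of fixed dimension. Assume that $\phi,\phi',\phi''$ are bounded and that the loss derivative $\mathcal L'$ is bounded and Lipschitz in $f$. Let the backward pass saturate entrywise at a fixed level:

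$$p^L=\phi'(h^L)\odot\operatorname{clip}(\mathcal L'a),\qquad p^\ell=\phi'(h^\ell)\odot\operatorname{clip}(W^{\ell\top}p^{\ell+1}).$$

Run Adam, with $\epsilon>0$ and $\beta_1^2<\beta_2$, on batch averages of the rescaled gradients $p^{\ell+1}\phi(h^\ell)^\top$, $p^1\xi^\top$ and $\mathcal L'\phi(h^L)$. Use step $\alpha_t/n$ for $W^\ell$ and step $\alpha_t$ for $V$ and $a$, which start standard Gaussian.

**Corollary 4.2 (any number of steps).** *Fix $\tau$ and $\varepsilon$, and let $\sum_t\alpha_t\le\tau$. With probability $1-o(1)$, SR training and exact training from the same initialization satisfy*

$$\sup_{t,\xi}|f_t^{\mathrm{SR}}(\xi)-f_t^{\mathrm{exact}}(\xi)|\le C\,2^{-M/2}n^{-1/4+\varepsilon},$$

*where $C$ does not depend on $n$, $M$, the batch size or the number of steps.*

Proofs for this section are in Appendix A.

## 5 ROUND-TO-NEAREST: THE WALL, THE RESPONSE, AND THE FLOOR

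Under RN an entry moves only if it lies within about $2^M\eta$ of zero. A fraction of order $2^M\eta\sqrt n$ of the entries do. A coherent step moves each of them by about $\eta$, so its spectral norm is of order $2^M\eta^2n^{3/2}$. Setting this to one gives the exponent in (1). The difficulty in proving this is that the updates are computed from the very matrix whose small entries receive them.

**Theorem 5.1 (spectral wall).** *Fix $\eta$. With probability at least $1-1/n$ over $W_0$, every RN run with $\eta_t\le\eta$ satisfies*

$$\sup_{t\ge0}\|W_t-W_0\|\le C\big(4^M\eta^2n^{3/2}+2^M\eta\log n\big).$$

At fixed $M$ and the μP step size, the right side is $O(n^{-1/2})$, for any architecture and any duration of training.

The next theorem identifies the movement. It is stated for a format with gradual underflow, $\mathbb F_M\cap u_0\mathbb Z$, where $u_0\le\eta$ is a power of two.

**Theorem 5.2 (RN acts through its response).** *Let $U_t$ be computed by Adam, signSGD, Lion or entrywise-clipped SGD, with deterministic steps $\eta_t\le\eta$. With probability at least $1-e^{-n}$ over $W_0$, simultaneously for all sequences of gradients of rank at most $B$ and all $t\le T$,*

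$$\Big\|W_t-W_0-\tfrac1n\Psi_n(\alpha_0U_0,\dots,\alpha_{t-1}U_{t-1})\Big\|\le C\min\{T,2^M\}\,\eta\sqrt{nTB\log(2nT\eta/u_0)}.$$

Take $M$ fixed, $\eta\asymp n^{-3/4}$ and $u_0$ polynomially small. Then the error vanishes whenever $TB\ll\sqrt n/\log n$, with no smoothness assumption on the network.

We now compare the two rules on the simplest wide problem. The output is $f=\frac1n\mathbf 1^\top W\mathbf 1$, the labels $y_t$ are i.i.d. $\mathcal N(1,1)$, and sign descent uses $U_{t,ij}=\operatorname{sign}(y_t-f_t)$. Put $V_T=\frac1T\sum_{t<T}\mathbb E\min\{(f_t-1)^2,1\}$.

**Theorem 5.3 (width removes the floor only under SR).** *There are absolute constants $c,C>0$ with the following properties.*

*(a) Under SR with $\eta=1/(n\sqrt T)$, $V_T\le C/\sqrt T$ for every $M$ and every $T\le n^2$.*

*(b) Under RN, $V_T\ge c\,4^{-M}$ for every $n$, every $T\ge2$, every initial matrix with $|f_0|\le1/4$, and every constant step that is not a power of two.*

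So the equivalence of RN and SR for sign descent, which holds on separable problems, fails for a wide layer. Proofs are in Appendix B.

## 6 EXACT CHARACTERIZATION AT INFINITE WIDTH

Call a storage rule *monotone* if the entries carry i.i.d. randomness (an initial value and rounding variables), and $D_n$ is nondecreasing in each argument for every value of that randomness. RN and SR are monotone by Lemma 3.1(a).

Rounding ties require one convention. Call $\delta$ *regular* if none of its coordinates is a nonzero dyadic rational. A statement holds for *generic* step sizes if it holds whenever each $\alpha_t$ avoids a countable set determined by the earlier ones.

**Theorem 6.1 (a wide network sees only the mean response).** *Consider a monotone storage rule that satisfies the following.*

*(H1) $\|W_0-Z/\sqrt n\|\to0$, where $Z$ has i.i.d. entries from a fixed centered law with all moments finite, independently across layers.*

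*(H2) At every regular $\delta$, $n^2\,\mathbb ED_n(\delta)^4\to0$ and $\Psi_n(\delta)\to\Psi(\delta)$. The function $\Psi$ is nondecreasing in each argument and continuous at regular points.*

*Then, for every training program and generic step sizes, the rounded run and the response run (3) satisfy $\|W_t-W'_t\|\to0$ and $\|x-x'\|_n\to0$ for every vector of the program. Every scalar, including each network output, converges in both runs to the same constant. This constant depends on the storage rule only through $\Psi$ and the variance of $Z$. If $\Psi$ is continuous, no step sizes are excluded.*

*Proof sketch.* Group rows and columns by the values of the forward and backward vectors. On each resulting block the update history is almost constant. By monotonicity, the true displacement lies between the displacements under two *fixed* histories. Each of those is an i.i.d. matrix that is spectrally close to its mean. The same is then true of all its submatrices, however they were selected, which removes the dependence between the updates and the initialization. The full proof is in Appendix C. □

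From now on $s_n$ is a power of two, and $M$ is either constant or tends to infinity with $n$.

**Corollary 6.2 (SR is exact).** *Theorem 6.1 applies in each of the following cases.*

*(a) SR with $s_n=1/n$ has $\Psi(\delta)=\sum_k\delta_k$ for every $M$.*

*(b) Saturating SR on the two-point grid $\{\pm n^{-1/2}\}$, with uniform initialization and $s_n=2/n$, also has $\Psi(\delta)=\sum_k\delta_k$. One-bit weights thus have the same limit as exact training from $G/\sqrt n$.*

*(c) Take $s_n=1/n$ and SR with $r$ random bits, meaning $\mathrm{SR}_M\circ\mathrm{RN}_{M+r}$. Then $\Psi(\delta)=\sum_k\delta_k$ if $M+r-\frac12\log_2n\to\infty$, and $\Psi=0$ if this quantity tends to $-\infty$.*

For RN, define

$$\lambda=2^{-M}\sqrt n,\qquad\kappa=2^Mn^{3/2}s_n^2,\qquad S(\delta)=\sum_{j\in\mathbb Z}4^j\operatorname{round}(2^{-j}\delta),$$

with halves rounded away from zero. Let $R_\delta(x)$ be the result of starting at $\mathrm{RN}(x)$ and adding $\delta_0,\dots,\delta_{t-1}$ in turn, rounding to nearest each time.

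**Theorem 6.3 (classification for RN).** *If $s_n/s_n^\star\to\infty$, then $\|W_1-W_0\|\to\infty$, unless the empirical law of the entries of $U_0$ converges to the point mass at zero. In each of the following cases Theorem 6.1 applies, with the stated response.*

*(a) If $s_n/s_n^\star\to0$, then $\Psi=0$.*

*(b) If $\lambda\to0$ and $s_n=1/n$, then $\Psi(\delta)=\sum_k\delta_k$.*

*(c) If $\lambda$ is constant and $s_n=1/n$, then $\Psi(\delta)=\sum_k\mathbb E[Y\operatorname{round}(\delta_k/Y)]$, where $Y=2^{\lfloor\log_2(\lambda|G_{11}|)\rfloor}$.*

*(d) If $\lambda\to\infty$, $M\to\infty$ and $\kappa$ is constant, then $\Psi(\delta)=\sqrt{2/\pi}\,\kappa\sum_kS(\delta_k)$. The function $S$ is odd, and*

$$2\delta^2\le S(\delta)\le6\delta^2\qquad(\delta\ge0).\tag{4}$$

*(e) If $M$ and $\kappa$ are constant, then*

$$\Psi(\delta)=\frac{\kappa2^{-M}}{\sqrt{2\pi}}\int_{\mathbb R}\big(R_\delta(x)-\mathrm{RN}(x)\big)\,dx.$$

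*Here $\Psi(2\delta)=4\Psi(\delta)$, and $|\Psi(\delta)|\le C\kappa2^M\|\delta\|_\infty^2$ for histories of every length.*

Up to subsequences and constant factors in $s_n$, these cases are exhaustive. In (c), (d) and (e) the one-step response is nonzero and is $O(\delta^2)$ at the origin, so it is not linear. A program can observe the response by applying a constant update and reading $\frac1n\mathbf 1^\top W_1\mathbf 1$. This gives the following threshold.

**Corollary 6.4 (half a bit per doubling of width).** *From Gaussian initialization, some step-size scale gives RN the limit of exact training for all programs if and only if $M-\frac12\log_2n\to\infty$.*

## 7 THE SQUARE LAW: A BIAS AND A REPAIR

Squaring overweights large, rare updates, so it can change what is learned. Take again $f=\frac1n\mathbf 1^\top W\mathbf 1$, now with i.i.d. Bernoulli$(p)$ labels and the logistic loss. SGD with batch size one has $U_{t,ij}=y_t-\sigma(f_t)$, where $\sigma$ is the sigmoid. The minimizer is $f^\star=\log\frac p{1-p}$.

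**Proposition 7.1 (RN halves the logit).** *In the limit of Theorem 6.3(d), if $\sum_t\alpha_t^2=\infty$ and $\sum_t\alpha_t^4<\infty$, then almost surely*

$$\limsup_{t\to\infty}\big|f_t-\tfrac12f^\star\big|\le\tfrac12\log3.$$

The bias does not shrink with $M$ within this regime. The square law itself arises because the initial law has a density at zero, and that can be changed.

**Proposition 7.2 (planted zeros).** *Fix $M$. Initialize each entry independently at zero with probability $\frac12$, and at $\mathrm{RN}(\sqrt{2/n}\,G_{ij})$ otherwise. Then RN with $s_n=2/n$ satisfies Theorem 6.1 with $\Psi(\delta)=R_\delta(0)$, and*

$$\Big|\Psi(\delta)-\sum_{k<t}\delta_k\Big|\le\big((1+q)^t-1\big)\|\delta\|_1.$$

*Conversely, for every initial law, width and scale, RN satisfies $\Psi_n(\delta,\dots,\delta)\le24\cdot2^M\,\Psi_n(\delta)$ for all $\delta>0$.*

With the best initialization, a response that is linear up to a fixed relative error over $T$ steps therefore takes $\log_2T+O(1)$ mantissa bits under RN, independently of the width. Under SR it takes one bit in total. Proofs are in Appendix D.

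## 8 DISCUSSION

Scaling up a network pushes the two rounding rules in opposite directions. Each doubling of the width saves half a bit under SR and costs half a bit under RN. The crossover $n\asymp4^M$ is at width 64 for the FP8-E4M3 mantissa and 16,384 for bf16, up to constants that depend on the step size. Beyond it, the theory predicts that μP step sizes stop transferring under RN, and that SR or planted zeros restore the transfer.

**Limitations.** We report no experiments. The limit theorems fix the number of steps and the batch size, and they exclude ReLU derivatives, gated activations and exact sign updates. Theorems 4.1, 5.1 and 5.2 allow all of these, but control the stored matrix along the realized run and do not compare two runs. Corollary 4.2 needs a saturating backward pass. Weight decay and quantized optimizer states are not treated. The floor in Theorem 5.3(b) is for constant steps, and we do not claim that its dependence on $M$ is tight.

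## A PROOFS FOR SECTIONS 3 AND 4

We use three matrix facts throughout. If $|A_{ij}|\le A'_{ij}$ for all $i,j$, then $\|A\|\le\|A'\|$. For $Z$ as in (H1), $\|Z\|/\sqrt n$ converges to twice the standard deviation of an entry (Yin et al., 1988). For an $n\times n$ matrix with i.i.d. entries (Latała, 2005),

$$\mathbb E\|A-\mathbb EA\|\le C\,(n^2\,\mathbb EA_{11}^4)^{1/4}.\tag{5}$$

Also, Lemma 3.1(a) gives $\Pr(|w_0|\le x)\asymp\min\{1,x\sqrt n\}$ for the Gaussian initialization.

### A.1 Proof of Lemma 3.1

The grid gap containing $y$ is at most $q|y|$. The two gaps next to $w\ne0$ are powers of two in $[q|w|/2,\,q|w|]$. This gives (a) and the two thresholds in (b).

For the rest of (b), take $\delta>0$ and $w'=\mathrm{RN}(w+\delta)$. Since $w$ is a grid point, $|w'-w-\delta|\le\delta$. Suppose $w<w'<w+\delta$, which forces $w'\ne0$. Then $w+\delta-w'$ is at most half the gap above $w'$, hence at most the gap below it, hence at most $w'-w$. So $w'-w\ge\delta/2$.

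For (c), $\mathrm{SR}(w+\delta)-w$ never has the opposite sign to $\delta$, and its mean is $\delta$. The variance is the product of the distances from $w+\delta$ to its two neighbors, and the smaller distance is at most $|\delta|$.

For (d), an entry outside $[-\omega,\omega]$ does not move, and an entry inside moves by at most $2\eta$. An entry that starts inside therefore stays within $\omega+2\eta\le2\omega$ of zero. □

### A.2 Proof of Theorem 4.1

*Entries stay small.* Fix an entry and put $v_t=\sqrt n\,w_t$ and $h_t=\sqrt n\,\eta_t$, so that $\sum_th_t\le1$. Let $X_t=(1+|v_t|)^m$. Since $1+|v_{t+1}|\le3(1+|v_t|)$, the mean value theorem and Lemma 3.1(c) give

$$\mathbb E\big[\,|X_{t+1}-X_t|\;\big|\;\text{past}\big]\le m3^{m-1}h_tX_t.$$

Hence $\mathbb EX_t\le C_m$ for all $t$. Summing the increments gives $\mathbb E\max_tX_t\le C_m'$. Take $m$ large and apply Markov's inequality to all $n^2$ entries. With probability at least $1-1/(2n)$, every value to be rounded has modulus at most $n^{(\varepsilon-1)/2}$.

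*Upper bound.* Round the entries one at a time, and omit the error whenever the value exceeds this bound. The remaining errors form a matrix martingale with increments of norm at most $b=qn^{(\varepsilon-1)/2}$. Its row and column predictable quadratic variations are diagonal. By Lemma 3.1(c), their norms are at most $v=nb\sum_t\eta_t=b\tau$.

The matrix Freedman inequality (Tropp, 2011) bounds the probability that the martingale ever has norm at least $x$ by $2n\exp(-x^2/(2v+2bx/3))$. Take $x=C(\sqrt{b\tau\log n}+b\log n)$.

*Lower bound.* We have $\Pr(|v_0|\ge1)>0.3$ and $\mathbb E|v_t-v_0|\le1/20$, so $\Pr(|v_t|\ge\frac12)\ge0.2$. On that event the gap $g$ in the direction of the update satisfies $g\ge q/(4\sqrt n)\ge2\eta_t$. The rounding variance is then $\eta_t(g-\eta_t)\ge\eta_tq/(8\sqrt n)$. Sum over times and entries, and use $\|E_T\|^2\ge\|E_T\|_F^2/n$. □

### A.3 Proof of Corollary 4.2

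By Cauchy–Schwarz, Adam's direction satisfies $U^2\le[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1}$, so Theorem 4.1 applies. Let $\bar e=o(1)$ be its bound.

Measure hidden matrices in $\|\cdot\|$ and the other parameters in $\|\cdot\|_n$, and let $d_t$ be the largest distance between corresponding parameters of the two runs. For an $n\times n$ matrix, $\|U\|/n$ is at most its root-mean-square (RMS) entry. Hence, with probability $1-o(1)$, all parameters of both runs stay bounded by a constant depending on $\tau$.

The vectors $\phi(h^\ell)$ and $p^\ell$ are entrywise bounded. By induction over layers, they differ between the runs by at most $Cd_t$ in $\|\cdot\|_n$. So the rescaled gradients, and their batch averages, differ by at most $Cd_t$ in RMS.

Entrywise, Adam's directions satisfy

$$|U-U'|\le\epsilon^{-1}\big(|\hat m-\hat m'|+|U'|\,|\sqrt{\hat v}-\sqrt{\hat v'}|\big).$$

Here $\hat m$ is a weighted mean of past gradients and $\sqrt{\hat v}$ is a weighted $\ell_2$ norm of them, each with weights summing to one. The directions therefore differ in RMS by at most $C\max_{k\le t}d_k$. This gives

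$$d_t\le\bar e+C\sum_{k<t}\alpha_k\max_{j\le k}d_j,$$

and Grönwall's inequality yields $d_t\le e^{C\tau}\bar e$. The output is Lipschitz in the parameters. □

## B PROOFS FOR SECTION 5

### B.1 Proof of Theorem 5.1

Let $A_{ij}=\mathbf 1\{|W_{0,ij}|\le\omega\}$. By Lemma 3.1(d), $\|W_t-W_0\|\le3\omega\|A\|$. The norm of $A$ is at most its largest row or column sum. By Chernoff's bound, this is at most $C(\omega n^{3/2}+\log n)$ with probability $1-1/n$. □

### B.2 Proof of Theorem 5.2

Underflow only enlarges gaps, so the upper bound in Lemma 3.1(b) and part (d) still hold. Every displacement is at most $b=C\min\{T,2^M\}\eta$.

All rounding thresholds lie in $\frac{u_0}2\mathbb Z$. Hence the map $w\mapsto\mathrm{RN}(w+\eta_tU_{t,ij})$ on the grid is determined by the signs of $\eta_tU_{t,ij}-z$, for $z\in\frac{u_0}2\mathbb Z\cap[-\eta,\eta]$.

Write the $T$ gradients in factored form, using $k=2nTB$ real variables. Each of these signs is determined by the signs of at most two polynomials of degree at most four in those variables. For Adam, comparing $\hat m/(\sqrt{\hat v}+\epsilon)$ with a number $z'$ uses $\hat m-z'\epsilon$ and $(\hat m-z'\epsilon)^2-z'^2\hat v$. For the other optimizers one quadratic suffices.

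In total there are $N\le Cn^2T\eta/u_0$ polynomials, and they do not depend on $W_0$. Such a family has at most $(CN)^k$ sign patterns (Warren, 1968; Pollack & Roy, 1993).

For a fixed pattern and time $t$, the matrix $W_t-W_0$ has independent entries bounded by $b$. Its mean is the response term in the theorem. For unit vectors $x,y$, Hoeffding's inequality gives

$$\Pr\big(|x^\top(W_t-W_0-\mathbb E[W_t-W_0])y|>a\big)\le2e^{-a^2/(2b^2)}.$$

The spectral norm is at most twice the maximum over two $\frac14$-nets, each of size $9^n$. A union bound over the nets, the patterns and the times finishes the proof. □

### B.3 Proof of Theorem 5.3

Put $e_t=f_t-1$.

(a) Let $\alpha=T^{-1/2}$. Then $e_{t+1}=e_t+\alpha\operatorname{sign}(y_t-f_t)+\zeta_t$, where $\zeta_t$ is $1/n$ times the sum of the conditionally independent, centered rounding errors. Each value to be rounded has expected modulus at most $2n^{-1/2}+T\eta\le3$. By Lemma 3.1(c), $\mathbb E\zeta_t^2\le3\alpha/n\le3\alpha^2$.

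With $\Phi$ the normal distribution function, $e(2\Phi(e)-1)\ge\frac12\min\{e^2,1\}$. Therefore

$$\mathbb Ee_{t+1}^2\le\mathbb Ee_t^2-\alpha\,\mathbb E\min\{e_t^2,1\}+4\alpha^2.$$

Sum over $t$ and use $\mathbb Ee_0^2\le C$.

(b) Call an entry *movable* if at least one of the updates $\pm\eta$ changes it. Other entries never change.

A movable entry stays movable. Indeed, suppose it moves up to $w'$. If $w'=0$, it is movable. Otherwise let $g$ be the gap below $w'$. Reaching $w'$ required $\eta\ge g/2$, and the inequality is strict because $\eta$ is not a power of two. So the update $-\eta$ changes $w'$. Downward moves are symmetric.

Let $N$ be the number of movable entries. By Lemma 3.1(d), $|f_t-f_0|\le12\cdot2^M\eta N/n$. If this bound is at most $1/4$, then $|e_t|\ge1/2$ for all $t$, and we are done.

Otherwise, by Lemma 3.1(b), the two possible values of $f_{t+1}$ always differ by at least $\eta N/(2n)>2^{-M}/96$. One of them is then at distance at least $2^{-M}/192$ from $1$. When $|e_t|<1/2$, each has conditional probability above $0.3$. So the expected losses at any two consecutive times sum to at least $c\,4^{-M}$. □

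## C PROOFS FOR SECTION 6

### C.1 Tame vectors

A *smooth program* starts from the Gaussian vectors. It applies the fixed matrices $Z/\sqrt n$, their transposes, and smooth entrywise maps whose derivatives of all orders are polynomially bounded. We use the following result.

**Master theorem** (Golikov & Yang, 2022)**.** *For the vectors $\mathbf x$ of a smooth program and any such map $F$, the average $\frac1n\sum_iF(\mathbf x_i)$ converges almost surely to a constant. The constant depends on the law of $Z$ only through its variance.*

Call a random vector $x\in\mathbb R^n$ *tame* if, for every $\varepsilon>0$, some vector $\tilde x$ of a smooth program has $\Pr(\|x-\tilde x\|_n>\varepsilon)\to0$. A vector that can be approximated in this sense by tame vectors is itself tame.

**Lemma C.1.** *Let $\mathbf x$ be a finite tuple of tame vectors, and let $y$ be tame.*

*(a) The empirical law of the $\mathbf x_i$ converges in the 2-Wasserstein distance to a deterministic law $\mu$. In particular, normalized inner products converge to constants.*

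*(b) Under (H1), $W_0y$ and $W_0^\top y$ are tame.*

*(c) If $F$ is as in instruction 2 and $c_n$ converges to a constant $c$, then $F(\mathbf x;c_n)$ is tame. Changing $\mathbf x$ and $c_n$ by $o(1)$ changes it by $o(1)$ in $\|\cdot\|_n$.*

*(d) Let $\Gamma$ be bounded and $\mu\otimes\mu$-almost everywhere continuous, and let $K_{ij}=\Gamma(\mathbf x_i,\mathbf x_j)/n$. Then $Ky$ and $K^\top y$ are tame. Changing $\mathbf x$ by $o(1)$ changes $K$ by $o(1)$ in Frobenius norm.*

*Proof.* (a) For a smooth program, the master theorem gives weak convergence with bounded fourth moments, hence 2-Wasserstein convergence. For a tame tuple, the limit laws of its approximants form a Cauchy family in that complete metric.

(b) This follows from (H1) and the bound on $\|Z\|/\sqrt n$.

(c) By (a), $|\mathbf x_i|^2$ is uniformly integrable under the empirical law. So for $\tilde F\in C_c^\infty$,

$$\|F(\mathbf x;c_n)-\tilde F(\mathbf x)\|_n\to\|F(\cdot\,;c)-\tilde F\|_{L^2(\mu)}.$$

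The right side can be made arbitrarily small. Both claims hold for $\tilde F$, since it is smooth and Lipschitz.

(d) Choose a finite sum $\tilde\Gamma=\sum_lF_l\otimes H_l$, with $F_l,H_l\in C_c^\infty$, that is close to $\Gamma$ in $L^2(\mu\otimes\mu)$. Weak convergence gives $\|K-\tilde K\|_F\to\|\Gamma-\tilde\Gamma\|_{L^2}$. The vector $\tilde Ky=\sum_lF_l(\mathbf x)\,\frac1n\langle H_l(\mathbf x),y\rangle$ is tame by (a) and (c), and likewise for the transpose. Finally, $\tilde K$ is Lipschitz in $\mathbf x$. □

### C.2 Proof of Theorem 6.1

We show by induction over the instructions that:

- all vectors are tame, and $\|x-x'\|_n\to0$;
- the scalars of both runs converge to common constants $c$;
- $W_t$ and $W_t'$ both equal $W_0+K$ up to $o(1)$ in spectral norm, for a matrix $K$ as in Lemma C.1(d).

Lemma C.1 handles instructions 1–3. Consider the update that produces $W_t$. Let $\mu$ be the limit law of the vectors computed so far, and put

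$$\delta(\mathbf a,\mathbf b)=\big(\alpha_k\chi_k(\mathbf a,\mathbf b;c)\big)_{k<t},\qquad\Gamma=\Psi\circ\delta,\qquad K_{ij}=\Gamma(\mathbf x_i,\mathbf x_j)/n.$$

*Generic steps.* The law of $\chi_k$ under $\mu\otimes\mu$ does not depend on $\alpha_k$ or later step sizes, and it has countably many atoms. So for $\alpha_k$ outside a countable set, $\alpha_k\chi_k$ is almost surely not a nonzero dyadic rational. Then $\Gamma$ is bounded and almost everywhere continuous. If $\Psi$ is continuous, this holds for all step sizes.

*Brackets.* Partition a large box in the range of $\mathbf x_i$ into small cubes, and add its complement as one more cell. Choose all cell boundaries to be $\mu$-null. For each pair of cells $(P,P')$, fix regular points $\delta^-_{PP'}$ and $\delta^+_{PP'}$ as follows.

- For two bounded cells, they lie coordinatewise below and above the range of $\delta$ on $P\times P'$, with a small positive margin.
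- Otherwise, their $k$-th coordinates are $\pm$ a fixed non-dyadic number larger than $\alpha_k$.

The scalars converge and each $\chi_k$ is uniformly continuous on compact sets. So with probability tending to one, the actual history of every entry $(i,j)$ lies in the bracket of the cells containing $\mathbf x_i$ and $\mathbf x_j$.

*Averaging.* For a fixed history $\delta$, let $\mathbf D(\delta)$ be the matrix of displacements that the entries would undergo, each using its own randomness. Its entries are i.i.d. By (5) and (H2), for regular $\delta$,

$$\big\|\mathbf D(\delta)-\Psi(\delta)\mathbf 1\mathbf 1^\top/n\big\|\to0.\tag{6}$$

Let $\Pi_P$ be the coordinate projection onto $\{i:\mathbf x_i\in P\}$, and set

$$\mathbf D^\pm=\sum_{P,P'}\Pi_P\,\mathbf D(\delta^\pm_{PP'})\,\Pi_{P'},\qquad K^\pm=\sum_{P,P'}\Psi(\delta^\pm_{PP'})\,\Pi_P\frac{\mathbf 1\mathbf 1^\top}n\Pi_{P'}.$$

The projections depend on the randomness of the entries, but they have norm at most one. The sums are finite, so (6) gives $\|\mathbf D^\pm-K^\pm\|\to0$.

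By monotonicity, $\mathbf D^-\le W_t-W_0\le\mathbf D^+$ and $K^-\le K\le K^+$ entrywise. Hence

$$\|W_t-W_0-K\|\le\|\mathbf D^+-\mathbf D^-\|+\|\mathbf D^--K^-\|+\|K^+-K^-\|\le2\|K^+-K^-\|_F+o(1).$$

Moreover,

$$\|K^+-K^-\|_F^2\to\sum_{P,P'}\mu(P)\mu(P')\big(\Psi(\delta^+_{PP'})-\Psi(\delta^-_{PP'})\big)^2.$$

Let the box grow, and let the cubes and margins shrink. The sum tends to zero by dominated convergence, since $\Psi$ is continuous at $\delta(\mathbf a,\mathbf b)$ for almost every pair. Thus $\|W_t-W_0-K\|\to0$.

*The response run.* The same brackets, with cells assigned by $\mathbf x'$, place $W'_t-W_0$ directly between the corresponding matrices $K^\pm$. Together with the last claim of Lemma C.1(d), this gives $\|W'_t-W_0-K\|\to0$ and completes the induction.

Every approximation above was chosen using only $\Psi$, the earlier limit laws and the variance of $Z$. By the master theorem, the limits depend on nothing else. □

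### C.3 Proof of Corollary 6.2

For the Gaussian initialization, (H1) holds with $Z=\mathrm{RN}(G)$ when $M$ is constant. When $M\to\infty$ it holds with $Z=G$, because (5) gives $\mathbb E\|W_0-G/\sqrt n\|=O(q)$.

(a) Unbiasedness gives $\Psi_n(\delta)=\sum_k\delta_k$. Over a fixed number of steps, every increment is at most $C(|w_0|+1/n)$ in modulus and has conditional expected modulus $O(1/n)$. So $\mathbb ED_n^4=O(n^{-5/2})$.

(b) An update $2\delta_k/n$ flips the entry with probability $|\delta_k|/\sqrt n$ if it opposes the entry's sign, and does nothing otherwise. It opposes the sign with probability $\frac12+O(n^{-1/2})$. Hence $\Psi_n\to\sum_k\delta_k$ and $n^2\,\mathbb ED_n^4=O(n^{-1/2})$. Here $Z$ is a sign matrix, whose entries have variance one.

(c) The inner rounding at most doubles each update, so the moment bound of (a) persists. The expected bias per step is $O(2^{-M-r}n^{-1/2})$, which is $o(1/n)$ in the first case. In the second case, only entries with $|w_0|=O(2^{M+r}/n)$ ever move, so $\Psi_n=O(2^{M+r}/\sqrt n)\to0$. □

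### C.4 Proof of Theorem 6.3

Write $s=s_n$, $b=2\|\delta\|_1$ and $g=G_{11}/\sqrt n$. By Lemma 3.1(b), $|D_n|\le bs$, and $D_n=0$ when $|g|>2^{M+3}bs$. In cases (a)–(e) we have $s=O(n^{-3/4})$, so $n^2\,\mathbb ED_n^4\to0$. Condition (H1) was checked in C.3.

*Case (a).* These bounds give $\Psi_n=O(\min\{ns,\kappa\})\to0$.

*Case (b).* Each rounding error is at most $q(|w_0|+bs)$. So $\Psi_n-\sum_k\delta_k=O(\lambda)\to0$.

*Cases (c) and (d).* Here $M\to\infty$ and $\kappa$ is constant. Let $u$ be the spacing in the binade of $g$, and put

$$D^\circ=\sum_ku\operatorname{round}(s\delta_k/u).$$

Then $|D^\circ|\le bs$, and $D^\circ$ also vanishes when $|g|>2^{M+3}bs$.

For smaller $|g|$, the whole run stays within $9bs$ of $g$. Unless $g$ is within $9bs$ of a signed power of two, the run remains in one binade. There it rounds on the lattice $u\mathbb Z$, without ties because $\delta$ is regular, so $D_n=D^\circ$.

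The exceptional values of $g$ have total length $O(Ms)$, and the density of $g$ is at most $\sqrt n$. Hence

$$n\,\mathbb E|D_n-D^\circ|=O(Mn^{3/2}s^2)=O(M2^{-M})\to0.$$

Put $\rho=2^Ms\sqrt n$. Then $u=2^js$ exactly when $2^j\le|G_{11}|/\rho<2^{j+1}$, so

$$n\,\mathbb ED^\circ=ns\sum_k\sum_j2^j\operatorname{round}(2^{-j}\delta_k)\,\Pr\big(2^j\rho\le|G_{11}|<2^{j+1}\rho\big).$$

In (c), $ns=1$ and $\rho=1/\lambda$, which gives the stated formula. In (d), $\rho=\sqrt{\kappa/\lambda}\to0$ and $ns\rho=\kappa$. The probability is at most $\sqrt{2/\pi}\,2^j\rho$ and is asymptotic to this value, so dominated convergence gives the formula.

Both series converge uniformly on bounded sets. Their terms are nondecreasing and jump only at nonzero dyadic rationals, as (H2) requires.

For (4), note that $S(2\delta)=4S(\delta)$, so take $\delta\in[\frac12,1)$. Then

$$S(\delta)=1+\sum_{k\ge1}4^{-k}\operatorname{round}(2^k\delta).$$

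Also $|\operatorname{round}(2^k\delta)-2^k\delta|\le2^k\min\{\delta-\frac12,\,1-\delta\}$. Summing gives $2\delta\le S(\delta)\le\frac12+2\delta$, which implies (4) on this interval.

*Case (e).* RN commutes with powers of two, so $D_n=s\,[R_\delta(g/s)-\mathrm{RN}(g/s)]$. With $\varphi$ the normal density,

$$\Psi_n(\delta)=\kappa2^{-M}\int\varphi(s\sqrt n\,x)\big(R_\delta(x)-\mathrm{RN}(x)\big)\,dx.$$

By Lemma 3.1(d), both the height of $R_\delta-\mathrm{RN}$ and the radius of its support are at most $C2^M\|\delta\|_\infty$. Since $s\sqrt n\to0$, this gives the limit and its bound. The substitution $x\mapsto2x$ gives $\Psi(2\delta)=4\Psi(\delta)$.

At a regular $\delta$, every value rounded after initialization is either a grid point or non-dyadic, and RN is continuous at such values. So $R_\delta(x)$ is continuous in $\delta$ there for each $x$, and so is $\Psi$ by dominated convergence.

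*Blow-up.* The vectors computed before the first update are tame. If the limit law of $U_0$ is not concentrated at zero, continuity of $\chi_0$ gives $c>0$ with the following property. With probability tending to one, there are sets $I,J$ of size at least $cn$ such that $\alpha_0U_0\ge c$ on $I\times J$, or $\alpha_0U_0\le-c$ there. Assume the former.

Fix $A\ge1$ and let $s'=As_n^\star$, which is eventually below $s$. On $I\times J$, the matrix $W_1-W_0$ dominates $\mathbf D'=\mathrm{RN}(W_0+cs')-W_0$ entrywise. By (5), $\|\mathbf D'-\mathbb E\mathbf D'\|\to0$. By Lemma 3.1(b),

$$n\,\mathbb E\mathbf D'_{11}\ge\tfrac12ncs'\Pr(|w_0|\le2^Mcs')\ge c'\min\{ns',\,2^Mn^{3/2}s'^2\}\ge c'A.$$

Testing against the normalized indicators of $I$ and $J$ gives $\|W_1-W_0\|\ge cc'A-o(1)$. Since $A$ is arbitrary, the norm diverges. □

## D PROOFS FOR SECTION 7

### D.1 Proof of Proposition 7.1

With $c_0=\sqrt{2/\pi}\,\kappa$ and $\sigma_t=\sigma(f_t)$, the limit is $f_0=0$ and

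$$f_{t+1}=f_t+c_0S\big(\alpha_t(y_t-\sigma_t)\big).$$

By (4), each increment has modulus at most $6c_0\alpha_t^2$. Its conditional mean, divided by $c_0\alpha_t^2$, lies between

$$2p(1-\sigma_t)^2-6(1-p)\sigma_t^2\quad\text{and}\quad6p(1-\sigma_t)^2-2(1-p)\sigma_t^2.$$

Let $I$ be the interval with center $\frac12f^\star$ and radius $\frac12\log3$. The first expression is positive to the left of $I$, and the second is negative to its right. So $X_t=\operatorname{dist}(f_t,I)^2$ satisfies

$$\mathbb E[X_{t+1}\mid\text{past}]\le X_t-\alpha_t^2h(f_t)+C\alpha_t^4,$$

where $h\ge0$ is continuous and positive outside $I$. By the almost-supermartingale theorem of Robbins & Siegmund (1971), almost surely $X_t$ converges and $\sum_t\alpha_t^2h(f_t)<\infty$. Since $\sum_t\alpha_t^2=\infty$, the limit is zero. □

### D.2 Proof of Proposition 7.2

Condition (H1) holds with $Z=\sqrt n\,W_0$. The zero entries contribute $n\cdot\frac12\cdot\frac2nR_\delta(0)=R_\delta(0)$ to $\Psi_n$. The other entries contribute $O(2^M/\sqrt n)$, as in case (a) of C.4. The moment and continuity conditions hold as in case (e).

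Each of the $t$ roundings multiplies the partial sum by a factor in $[1-q,1+q]$. Expanding the product gives the error bound.

For the converse, repeat one update $s_n\delta>0$. An entry that the first update does not move never moves. Any other entry moves by at least $s_n\delta/2$ in the first step, by Lemma 3.1(b), and by at most $12\cdot2^Ms_n\delta$ in total, by Lemma 3.1(d). Take expectations. □
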